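# Parameter-free Online Learning in Hadamard Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parameter-free algorithm competes with every point of an unbounded domain at a cost nearly linear in that point's distance from the origin. The standard constructions add and rescale vectors, and regret bounds of this order in curved spaces have required a known diameter. We remove this requirement. In every Hadamard space, one proximal step per round yields parameter-free static and dynamic regret at the Euclidean rates, with no dependence on dimension or curvature. For learners that see one subgradient per round on a Hadamard manifold, we determine the optimal parameter-free static regret up to a constant factor. The prices of curvature and of adaptivity turn out to add rather than multiply.

## 1 Online Learning in Curved Spaces

We study online convex optimization in a *Hadamard space* $(X,d)$, that is, a complete geodesic metric space of nonpositive curvature. Examples include Hilbert spaces, hyperbolic spaces, positive definite matrices with the affine-invariant metric, spaces of phylogenetic trees, and their closed convex subsets (Bačák, 2014). In round $t$ the learner plays $w_t\in X$ and then meets a loss $\ell_t:X\to\mathbb R$ that is convex along geodesics and, by normalization, $1$-Lipschitz. The *dynamic regret* against $\vec u=(u_1,\dots,u_T)$ is
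$$R_T(\vec u)=\sum_{t=1}^T \ell_t(w_t)-\ell_t(u_t).$$
When every $u_t$ equals $u$, we write $R_T(u)$ and call it the *static regret*.

In a Hilbert space, no bound on the comparator is needed. For any $\epsilon>0$, a single algorithm guarantees
$$R_T(u)\le \epsilon+O\Big(\|u\|\sqrt{T\log(2+\|u\|\sqrt T/\epsilon)}\Big)\qquad\text{for all }u,\tag{1}$$
and this is optimal (Streeter and McMahan, 2012; Orabona, 2013; McMahan and Orabona, 2014). Such guarantees are called *parameter-free*. For moving comparators with $M=\max_t\|u_t\|$ and path length $P_T$, Jacobsen and Cutkosky (2022) obtain
$$R_T(\vec u)\le \widetilde O\Big(\epsilon+\sqrt{(M+P_T)\textstyle\sum_t\|g_t\|^2\|u_t\|}+M+P_T\Big),\tag{2}$$
where $g_t$ is the observed subgradient.

The theory for curved spaces assumes a known diameter $D$. On a Hadamard manifold of curvature at least $-\kappa$, tuned gradient descent has regret $O(D\sqrt{(1+\sqrt\kappa D)T})$ (Wang et al., 2023), and Hu et al. (2023) extend this to dynamic regret. The curvature factor can be removed by implicit updates (Roux et al., 2025) or by assuming horospherical convexity (Sahinoglu and Shahrampour, 2025; Cai et al., 2026), but the tuning still uses $D$. Dodd et al. (2024) adapt to an unknown distance in stochastic optimization, which does not cover adversarial losses. To our knowledge, no counterpart of (1) or (2) has been established even for the hyperbolic plane.

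The usual parameter-free methods rely on summing gradients, enlarging an iterate by a scalar factor, and adding the iterates of several learners (Cutkosky, 2019). None of these operations carries over. Gradients live in different tangent spaces, geodesics diverge or branch when extended, and points cannot be added. One could run a separate learner for each radius and select among them (Foster et al., 2017). However, a linearized loss is generally no longer convex, so each of these learners would need its own oracle call.

Our algorithms only take descent steps and move backward along geodesics. We first prove (2) in *every* Hadamard space, with norms replaced by distances to an origin $o$, using one proximal step per round. For horospherically convex losses a subgradient step suffices. We then consider general convex losses on manifolds with one subgradient per round. Subject to $R_T(o)\le\epsilon$, we show that the optimal regret at distance $\rho=d(o,u)$ is of order
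$$\rho\sqrt{T\Big(\log\big(2+\rho\sqrt T/\epsilon\big)+\sqrt\kappa\,\rho\Big)}.$$
Once the curvature term exceeds the logarithm, not knowing $\rho$ therefore costs only a constant factor.

**Notations.** The point a fraction $\tau\in[0,1]$ of the way from $x$ to $y$ is $[x,y]_\tau$. We write
$$\rho_t=d(o,u_t),\qquad M=\max_{t\le T}\rho_t,\qquad P_T=\sum_{t<T}d(u_t,u_{t+1}).$$
The progress toward $u$ made by moving from $x$ to $y$ is $Q(x,y;u)=\frac12\big(d(x,u)^2-d(y,u)^2\big)$. On a manifold, $\exp_w$ is the exponential map and $\log_w$ is its inverse. A subgradient of $\ell$ at $w$ is a vector $g$ with $\ell(u)\ge\ell(w)+\langle g,\log_wu\rangle$ for all $u$. Only universal constants are hidden by $O(\cdot)$, while $\widetilde O(\cdot)$ also hides logarithms.

## 2 Nested Descent

We use two properties of Hadamard spaces. The first is their defining inequality, and the second is Reshetnyak's quadruple comparison (Sturm, 2003, Section 2). For all $x,y,u,v\in X$ and $\tau\in[0,1]$,
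$$d([x,y]_\tau,u)^2\le(1-\tau)d(x,u)^2+\tau d(y,u)^2-\tau(1-\tau)d(x,y)^2,\tag{3}$$
$$Q(x,y;u)-Q(x,y;v)\le d(x,y)\,d(u,v).\tag{4}$$

The algorithm accesses the losses through a *step rule*. Given $w_t$ and a step size $\Lambda>0$, a step rule returns a point $w_t^+$ and a number $\gamma_t\in[0,1]$ such that, for all $u\in X$,
$$d(w_t,w_t^+)\le\Lambda\gamma_t,\qquad \ell_t(w_t)-\ell_t(u)\le\frac{Q(w_t,w_t^+;u)}{\Lambda}+\frac{\Lambda\gamma_t^2}{2}.\tag{5}$$
The following two examples are standard (Bačák, 2014; Criscitiello and Kim, 2025). We verify them in Appendix A.

**Lemma 1.** *Both of the following are step rules.*

*(a) In any Hadamard space, the proximal step $w_t^+=\arg\min_y\ \ell_t(y)+d(w_t,y)^2/(2\Lambda)$. Here $\gamma_t\in[0,1]$ is any number with $\ell_t(w_t)-\ell_t(y)\le\gamma_td(w_t,y)$ for all $y$, such as $1$ or the norm of a subgradient.*

*(b) On any Hadamard manifold, the step $w_t^+=\exp_{w_t}(-\Lambda g_t)$ with $\gamma_t=\|g_t\|\le1$, provided that $g_t$ is a horospherical subgradient. This means that $\ell_t\ge\ell_t(w_t)+\|g_t\|B$, where $B(u)=\lim_{r\to\infty}\big(d(u,c(r))-r\big)$ and $c$ is the unit-speed ray from $w_t$ in direction $-g_t$.*

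For instance, if $\ell_t=d(\cdot,z_t)$, the proximal step moves toward $z_t$ by $\min\{\Lambda,d(w_t,z_t)\}$.

Algorithm 1 follows one trajectory and monitors it at many time scales. Each level $j$ keeps an anchor $a_j$ and a *stake* $W_j$, which sets its contribution $\lambda_j$ to the step size. The stake doubles if the trajectory escapes from the anchor quickly, and is roughly halved otherwise. In either case, the trajectory is then pulled back toward the anchor by the share of its motion that was due to $\lambda_j$.

> **Algorithm 1: Nested Descent**
>
> **Input:** origin $o$, value $\epsilon>0$, a step rule.
>
> **Initialize:** $w_1=o$. For $j\ge1$, set $\sigma_j=2^{j+1}$, $a_j=o$, $V_j=0$, $W_j=\epsilon2^{-j}$.
>
> **For** $t=1,2,\dots$
>
> 1. Set $\lambda_j=W_j/\sigma_j^2$ and $\Lambda_j=\sum_{i\ge j}\lambda_i$. These values stay fixed during the round.
> 2. Play $w_t$ and apply the step rule with step size $\Lambda_1$. Set $x=w_t^+$, $V_1\leftarrow V_1+\gamma_t^2$ and $j=1$.
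> 3. **While** $d(a_j,x)\ge\sigma_j\Lambda_j$ or $V_j\ge\sigma_j^2/16$:
>    - If the first condition holds (*escape*), set $W_j\leftarrow2W_j$. Otherwise (*timeout*), set $W_j\leftarrow W_j/2+\epsilon2^{-j}/t^2$.
>    - Pull back: $x\leftarrow[a_j,x]_{\Lambda_{j+1}/\Lambda_j}$.
>    - Set $V_{j+1}\leftarrow V_{j+1}+V_j$, then $V_j\leftarrow0$ and $j\leftarrow j+1$.
> 4. Set $w_{t+1}=x$, and set $a_i=x$ for all $i<j$.

Several ingredients have Euclidean precedents. Streeter and McMahan (2012) double the step size after a profitable epoch, and Ivgi et al. (2023) set it from the distance travelled. Pulling toward a center when the step size decreases is the stabilization of Fang et al. (2020) and Jacobsen and Cutkosky (2022). Interpolation between fast and slow iterates appears in Lookahead (Zhang et al., 2019).

Our main observation is that *nested* pull-backs can replace the addition of iterates. In a Hilbert space with gradient steps, $w_t-o$ is exactly a sum over levels of restarted gradient descents with step sizes $\lambda_j$. Algorithm 1 computes this sum by interpolation alone, and by (3), nonpositive curvature can only help an interpolation.

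For the analysis, fix $T$. Single rounds are the *blocks* of level $0$. For $j\ge1$, a level-$j$ block *finishes* whenever the loop body runs at level $j$. After round $T$, we process the levels in increasing order: any rounds left over at level $j$ form a *cut* block, whose pull-back is performed in the analysis only. The level-$j$ blocks then form a partition $\mathcal B_j$ of $\{1,\dots,T\}$ that refines $\mathcal B_{j+1}$.

During a level-$j$ block, all stakes $W_i$ with $i\ge j$ are constant. For $I\in\mathcal B_j$ with $j\ge1$, let $W_I$ and $\lambda_I$ be the values of $W_j$ and $\lambda_j$ during $I$, and let $e_I$ be the point produced by its pull-back. At level $0$, let $e_{\{t\}}=w_t^+$. At every level, define
$$a_I=w_{\min I},\qquad s_I=\frac{d(a_I,e_I)}{\Lambda_{j+1}},\qquad V_I=\sum_{t\in I}\gamma_t^2,\qquad \rho_I=\rho_{\max I}.$$
The scalar $s_I$ takes the place of $\|\sum_{t\in I}g_t\|$. An escape has $s_I\ge\sigma_j$, and a timeout has $V_I\ge\sigma_j^2/16$.

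**Lemma 2.** *Every $I\in\mathcal B_j$ with $j\ge1$ satisfies $s_I\le\min\{|I|,2\sigma_j\}$ and $V_I\le\sigma_j^2/8$.*

In particular, a finished level-$j$ block has at least $2^{j-1}$ rounds. Thus $T$ rounds use at most $2T$ pull-backs and touch $O(\log T)$ levels. The untouched levels contribute an explicit geometric series to $\Lambda_j$.

The next lemma reduces the regret to scalar quantities.

**Lemma 3 (Nesting Lemma).** *For every comparator sequence and every level $k\ge1$,*
$$R_T(\vec u)\le 2\sigma_kP_T+\sum_{I\in\mathcal B_k}s_I\rho_I+\sum_{j\ge1}\sum_{I\in\mathcal B_j}\frac{\lambda_I}{2}\big(V_I-s_I^2\big).$$

The last sum does not involve the comparators, and each level controls its own part of it. Escapes pay for timeouts and leave a surplus.

**Lemma 4 (Stake Lemma).** *For every level $j\ge1$,*
$$\sum_{I\in\mathcal B_j}\frac{\lambda_I}{2}\big(V_I-s_I^2\big)\le\epsilon2^{-j}-\frac1{16}\sum_{I\in\mathcal B_j}W_I.$$

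These lemmas are proven in Appendix A. Together they let us choose $k$ in hindsight, paying less than $\epsilon$ for all the other levels.

## 3 Dynamic Regret

We can now state the counterpart of (2). The algorithm knows none of $T$, $M$ and $P_T$, and the curvature need not be bounded below.

**Theorem 1.** *In any Hadamard space and with any step rule, Algorithm 1 guarantees, for all $T$ and all $u_1,\dots,u_T\in X$,*
$$R_T(\vec u)\le\epsilon+34\sqrt{L\,(M+P_T)\sum_{t=1}^T\gamma_t^2\,d(o,u_t)}+8L\,(M+P_T),$$
*where $L=12+\log_2(1+MT^3/\epsilon)$.*

The proof is in Appendix B. By Lemmas 3 and 4, a level-$k$ block costs $s_I\rho_I-W_I/16$, which is positive only while the stake is small. Each escape raises $\log_2W_k$ by one and each timeout lowers it by at most one. Costly blocks can therefore be charged to timeouts, up to a logarithmic excess. A timeout requires $V_I\ge\sigma_k^2/16$, which leads to the bound
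$$\epsilon+2\sigma_kL(M+P_T)+\frac{64}{\sigma_k}\sum_t\gamma_t^2\rho_t.$$
We then pick the best $k$.

The worst-case rate $\widetilde O(\sqrt{M(M+P_T)T})$ is optimal up to logarithms, by the usual random-sign argument (Zhang et al., 2018). Suppose that $o$ is the midpoint of two points $u_\pm$ at distance $2M$, and draw each loss uniformly from the two functions $d(\cdot,u_\pm)-M$. By the triangle inequality, every learner has nonnegative expected loss. A comparator that picks the better endpoint on each of $q$ equal intervals has $M+P_T\le2Mq$ and expected loss $-\Omega(M\sqrt{qT})$.

## 4 Learning from Subgradients

Proximal steps can be expensive, and convex losses need not have horospherical subgradients. In this section $X$ is a Hadamard manifold with sectional curvature in $[-\kappa,0]$, and the learner observes only $\ell_t(w_t)$ and one subgradient $g_t$ at $w_t$. The regret is governed by
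$$F(\rho)=\ln\big(2+\rho\sqrt T/\epsilon\big)+\sqrt\kappa\,\rho.$$

### 4.1 Lower Bounds

With this feedback, the Euclidean rate is no longer attainable.

**Theorem 2.** *Let $X$ be the hyperbolic plane of curvature $-\kappa$. Suppose that a deterministic algorithm with subgradient feedback always guarantees $R_T(o)\le\epsilon$. For every $\rho$ with $2^{11}\le F(\rho)\le T$, there are $1$-Lipschitz convex losses, subgradients, and a point $u$ with $d(o,u)=\rho$ such that*
$$R_T(u)\ge\tfrac1{32}\,\rho\sqrt{T\,F(\rho)}.$$

The proof, in Appendix C.1, treats the two terms of $F$ separately. The logarithm is the Euclidean obstruction of Streeter and McMahan (2012) and Orabona (2013), placed on a geodesic. For the curvature term we hide the comparator among $e^{\sqrt\kappa\rho/2}$ well-separated points, following the volume-growth argument of Hamilton and Moitra (2021). We realize the noisy gradients as subgradients of convex losses built from distance functions. Criscitiello and Boumal (2023) use similar building blocks for offline lower bounds.

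### 4.2 An Optimal Algorithm

We need the trigonometric distance bound of Zhang and Sra (2016). For $w^+=\exp_w(-\lambda g)$ and $r=d(w,u)$, it states that
$$d(w^+,u)^2\le r^2+2\lambda\langle g,\log_wu\rangle+\sqrt\kappa r\coth(\sqrt\kappa r)\,\lambda^2\|g\|^2.$$
Since $x\coth x\le1+x$, it follows that
$$\langle g,-\log_wu\rangle\le\frac{Q(w,w^+;u)}{\lambda}+\frac\lambda2\big(1+\sqrt\kappa\,d(w,u)\big)\|g\|^2.\tag{6}$$

The error in (6) depends on the unknown comparator. Even with a known diameter, absorbing it into $\gamma_t$ would *multiply* the logarithm in Theorem 1 by the curvature factor. Algorithm 2 instead uses a single level whose thresholds depend on its current radius.

> **Algorithm 2: Parameter-free Subgradient Descent**
>
> **Input:** origin $o$, value $\epsilon>0$, horizon $T$, curvature bound $\kappa\ge0$.
>
> **Initialize:** $r_0=\min\{\epsilon/(2\sqrt T),\,1/\sqrt\kappa\}$. For $i\ge0$, define
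> $$r_i=2^ir_0,\quad z_i=1+\sqrt\kappa\,r_i,\quad Z_i=\sum_{h=0}^iz_h,\quad \theta_i=z_i\sqrt{20+T/Z_i},\quad n_i=\frac{\theta_i^2}{20z_i}.$$
>
> **Repeat** the following epoch, starting with $i=0$:
>
> 1. Set $x=o$.
> 2. In each round, play $w_t=x$ and set $x\leftarrow\exp_x(-r_ig_t/\theta_i)$. Stop once $d(o,x)\ge r_i$ or the epoch has lasted at least $n_i$ rounds.
> 3. If $d(o,x)\ge r_i$ (*escape*), set $i\leftarrow i+1$. Otherwise (*timeout*), set $i\leftarrow\max\{i-1,0\}$.

**Theorem 3.** *For any tangent vectors $g_t$ at $w_t$ with $\|g_t\|\le1$, and all $u\in X$ with $\rho=d(o,u)$, Algorithm 2 guarantees*
$$\sum_{t=1}^T\langle g_t,-\log_{w_t}u\rangle\le\epsilon+O\Big(\rho\sqrt{T\,F(\rho)}\Big).$$
*In particular, the same bound holds for $R_T(u)$ when the $g_t$ are subgradients.*

The proof is in Appendix C.2. Escapes again pay for timeouts, so only the indices up to some $m$ with $r_m\approx\rho$ matter. Climbing to index $m$ costs about $\rho\sum_{i\le m}\theta_i$, and timeouts cost about $\rho\theta_i/n_i$ per round. The schedule makes both totals of order $\rho\sqrt{TZ_m}$. Finally, $Z_m\le m+1+2\sqrt\kappa r_m$, which is why the two prices add.

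With $\kappa=0$, the same proof applies to any step rule, using (5) in place of (6). Hence (1) holds in every Hadamard space, including its exact dependence inside the logarithm.

Theorem 3 also applies to stochastic optimization. Suppose that the $g_t$ are unbiased estimates of subgradients of a convex $f$, with $\|g_t\|\le1$. Let $\bar w_1=w_1$ and $\bar w_t=[\bar w_{t-1},w_t]_{1/t}$. Convexity gives $f(\bar w_T)\le\frac1T\sum_tf(w_t)$, so
$$\mathbb E f(\bar w_T)-f(u)\le\epsilon/T+O\big(\rho\sqrt{F(\rho)/T}\big).$$
By comparison, logarithmic factors multiply the curvature factor in the high-probability bounds of Dodd et al. (2024).

### 4.3 Moving Comparators

If the learner may query each loss at a few additional points, Theorem 1 also gives dynamic regret on unbounded manifolds from ordinary subgradients.

**Corollary 1.** *Given $\epsilon$, $T$ and $\kappa>0$, there is an algorithm that makes $O(\log 2T)$ value and subgradient queries per round and guarantees, for all comparator sequences,*
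$$R_T(\vec u)\le\epsilon+\widetilde O\Big(\sqrt{(1+\sqrt\kappa M)\,M\,(M+P_T)\,T}\Big).$$

The construction, in Appendix C.3, runs Algorithm 1 on balls of growing radius and joins the outputs along geodesics.

## 5 Conclusion

Parameter-free online learning does not need a linear structure. Nested geodesic interpolation gives the Euclidean static and dynamic guarantees in every Hadamard space. Under subgradient feedback, curvature adds $\sqrt\kappa\rho$ to the usual logarithm, and this is unavoidable.

One case remains open. For dynamic regret with general convex losses on an unbounded manifold, we use either one proximal step or logarithmically many subgradients per round. We do not know whether a single subgradient gives the dimension-free bound of Corollary 1. We have also assumed a known Lipschitz constant and have not optimized the numerical constants.

## A Proofs for Section 2 (Nested Descent)

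### A.1 Proof of Lemma 1

We drop the index $t$ and let $\delta=d(w,w^+)$.

(a) By (3), $\Phi=\ell+d(w,\cdot)^2/(2\Lambda)$ is strongly convex. It is also continuous, so it has a unique minimizer $w^+$ (Bačák, 2014, Section 2.2). For any $u$ and $\tau\in(0,1)$,
$$\Phi(w^+)\le\Phi([w^+,u]_\tau)\le(1-\tau)\Phi(w^+)+\tau\Phi(u)-\frac{\tau(1-\tau)}{2\Lambda}d(w^+,u)^2.$$
Subtracting $\Phi(w^+)$, dividing by $\tau$ and letting $\tau\to0$ gives
$$\ell(w^+)-\ell(u)\le\frac{Q(w,w^+;u)}\Lambda-\frac{\delta^2}{2\Lambda}.$$
Taking $u=w$ yields $\delta^2/\Lambda\le\ell(w)-\ell(w^+)\le\gamma\delta$, so $\delta\le\Lambda\gamma$. For general $u$, add $\ell(w)-\ell(w^+)\le\gamma\delta$ and use $\gamma\delta-\delta^2/(2\Lambda)\le\Lambda\gamma^2/2$.

(b) If $g=0$, then $w$ minimizes $\ell$ and (5) is immediate. Otherwise $\delta=\Lambda\|g\|$ and $w^+=[w,c(r)]_{\delta/r}$ for all $r\ge\delta$. By (3),
$$d(w^+,u)^2\le d(w,u)^2+\frac\delta r\big(d(c(r),u)^2-r^2-d(w,u)^2\big)+\delta^2.$$
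As $r\to\infty$, the middle term tends to $2\delta B(u)$. Hence
$$\ell(w)-\ell(u)\le-\|g\|B(u)\le \frac{Q(w,w^+;u)}{\Lambda}+\frac{\Lambda\|g\|^2}2.\qquad\blacksquare$$

### A.2 Proof of Lemma 2

Let $I\in\mathcal B_j$ consist of the consecutive level-$(j-1)$ blocks $I_1,\dots,I_m$. Put $x_0=a_I$ and $x_i=e_{I_i}$. By construction, $a_{I_i}=x_{i-1}$ and $e_I=[x_0,x_m]_{\Lambda_{j+1}/\Lambda_j}$. Therefore
$$d(x_{i-1},x_i)=\Lambda_js_{I_i},\qquad d(x_0,x_m)=\Lambda_js_I.\tag{7}$$
The block did not finish before $I_m$, so
$$d(x_0,x_i)<\sigma_j\Lambda_j\quad\text{and}\quad V_{I_1}+\dots+V_{I_i}<\sigma_j^2/16\qquad\text{for }0\le i<m.\tag{8}$$
Together with the triangle inequality, these give
$$s_I\le\sum_is_{I_i},\qquad s_I\le\sigma_j+s_{I_m},\qquad V_I\le\sigma_j^2/16+V_{I_m}.$$
Level-$0$ blocks have $s\le1$ and $V\le1$ by (5). The claims follow by induction on $j$, using $\sigma_1=4$ and $\sigma_j=2\sigma_{j-1}$. $\blacksquare$

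### A.3 Proof of Lemma 3

For $I\in\mathcal B_j$ with $j\ge0$, define $H_I(u)=Q(a_I,e_I;u)/\Lambda_{j+1}$. By (4), $H_I$ is $s_I$-Lipschitz. Summing (5) over the rounds and expanding $\Lambda_1=\sum_j\lambda_j$ gives
$$R_T(\vec u)\le\sum_{t=1}^TH_{\{t\}}(u_t)+\sum_{j\ge1}\sum_{I\in\mathcal B_j}\frac{\lambda_IV_I}2.\tag{9}$$

We next pass from one level to the level above. In the notation of A.2, we claim that for any points $v_1,\dots,v_m$,
$$\sum_{i=1}^mH_{I_i}(v_i)\le H_I(v_m)-\frac{\lambda_Is_I^2}2+\sigma_j\sum_{i<m}d(v_i,v_{i+1}).\tag{10}$$
Since $Q(x_{i-1},x_i;v)=Q(x_0,x_i;v)-Q(x_0,x_{i-1};v)$, summation by parts gives
$$\Lambda_j\sum_{i=1}^mH_{I_i}(v_i)=Q(x_0,x_m;v_m)+\sum_{i<m}\big(Q(x_0,x_i;v_i)-Q(x_0,x_i;v_{i+1})\big).$$
By (4) and (8), the $i$-th term of the last sum is at most $\sigma_j\Lambda_jd(v_i,v_{i+1})$. For the first term, (3) with $\tau=\Lambda_{j+1}/\Lambda_j$ rearranges to
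$$Q(x_0,x_m;v_m)\le\frac{Q(x_0,e_I;v_m)}\tau-\frac{1-\tau}2d(x_0,x_m)^2=\Lambda_j\Big(H_I(v_m)-\frac{\lambda_Is_I^2}2\Big).$$
The equality uses (7) and $1-\tau=\lambda_I/\Lambda_j$. This proves (10).

Apply (10) to all blocks of levels $j=1,\dots,k$ in turn, with $v_i=u_{\max I_i}$. At level $j$, the distance terms total at most $\sigma_jP_T$. Since $\sum_{j\le k}\sigma_j\le2\sigma_k$,
$$\sum_tH_{\{t\}}(u_t)\le\sum_{I\in\mathcal B_k}H_I(u_{\max I})+2\sigma_kP_T-\sum_{j=1}^{k}\sum_{I\in\mathcal B_j}\frac{\lambda_Is_I^2}2.$$
For $I\in\mathcal B_k$, bound $H_I(u_{\max I})\le H_I(o)+s_I\rho_I$. Then apply (10) at levels $k+1,\dots,J$ with every $v_i=o$, which adds no distance terms.

For all large $J$, the partition $\mathcal B_J$ has a single block $I$. It starts at $a_I=o$, so $H_I(o)\le0$. Letting $J\to\infty$ and substituting into (9) completes the proof. $\blacksquare$

### A.4 Proof of Lemma 4

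Let $W_I'$ be the stake after block $I$, with $W_I'=0$ for a cut block. Let $\alpha_I=\epsilon2^{-j}/t^2$ if $I$ times out in round $t$, and $\alpha_I=0$ otherwise. We claim that
$$\frac{\lambda_I}2(V_I-s_I^2)\le\frac14\big(W_I-W_I'+\alpha_I\big)-\frac{W_I}{16}.$$
Recall that $\lambda_I=W_I/\sigma_j^2$ and $V_I\le\sigma_j^2/8$. For an escape, the left side is at most $-7W_I/16$ and the right side equals $-5W_I/16$. For any other block, the left side is at most $W_I/16$, while the right side equals $W_I/16$ for a timeout and $3W_I/16$ for a cut block.

Summing over $I\in\mathcal B_j$, the first terms on the right telescope to at most $\frac14\epsilon2^{-j}(1+\pi^2/6)\le\epsilon2^{-j}$. $\blacksquare$

## B Proofs for Section 3 (Dynamic Regret)

We prove Theorem 1. Let $S=\sum_t\gamma_t^2\rho_t$, and fix a level $k$ with $\sigma:=\sigma_k\le4\sqrt T$. Call $I\in\mathcal B_k$ *costly* if $W_I<32\sigma M$. Every other block satisfies $s_I\rho_I\le2\sigma M\le W_I/16$. Lemmas 2–4 therefore give
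$$R_T(\vec u)\le\epsilon+2\sigma P_T+2\sigma\sum_{I\text{ costly}}\rho_I.\tag{11}$$

To bound the last sum, we may assume that some block is costly. Through the end of round $T$, the level-$k$ stake is at least
$$\underline W=\epsilon2^{-k}/T^2=2\epsilon/(\sigma T^2).$$
Let $\overline W=64\sigma M$, which then exceeds $\underline W$, and define
$$\phi(W)=\log_2\frac{\min\{W,\overline W\}}{\underline W}.$$
We have $\overline W/\underline W=32\sigma^2MT^2/\epsilon\le2^9MT^3/\epsilon$. Hence $0\le\phi(W)\le L-3$ for all $W\ge\underline W$.

A costly escape increases $\phi$ by exactly one. No escape decreases $\phi$, and a timeout decreases it by at most one. Thus every finished block satisfies
$$\mathbf 1[I\text{ costly}]\le\phi(W_I')-\phi(W_I)+2\cdot\mathbf 1[I\text{ times out}].\tag{12}$$
We multiply (12) by $\rho_I$ and sum. The sequence $(\rho_I)$ lies in $[0,M]$ and has total variation at most $P_T$, so summation by parts gives
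$$\sum_{I\text{ finished}}\rho_I\big(\phi(W_I')-\phi(W_I)\big)\le(L-3)(M+P_T).$$

Now let $I$ be a timeout, and let $P_I$ be the path length of the comparators within $I$. Then $\rho_I\le\rho_t+P_I$ for each $t\in I$. Averaging with weights $\gamma_t^2/V_I$ and using $V_I\ge\sigma^2/16$ yields
$$\rho_I\le\frac{16}{\sigma^2}\sum_{t\in I}\gamma_t^2\rho_t+P_I.$$
The cut block, if there is one, has $\rho_I\le M$. Altogether,
$$\sum_{I\text{ costly}}\rho_I\le(L-3)(M+P_T)+M+2P_T+\frac{32S}{\sigma^2}.$$
With $A=L(M+P_T)$, inequality (11) becomes
$$R_T(\vec u)\le\epsilon+2\sigma A+\frac{64S}\sigma.$$

It remains to choose $k$. If $S=0$, take $\sigma=4$. Otherwise, let $\sigma^*=\sqrt{32S/A}$. Since $S\le MT$ and $A\ge12M$, we have $\sigma^*\le2\sqrt T$. The smallest $\sigma_k\ge\sigma^*$ satisfies $\sigma_k\le\max\{4,2\sigma^*\}\le4\sqrt T$, so it is admissible. It gives
$$R_T(\vec u)\le\epsilon+8A+6\sigma^*A\le\epsilon+8A+34\sqrt{AS}.\qquad\blacksquare$$

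## C Proofs for Section 4 (Learning from Subgradients)

### C.1 Proof of Theorem 2

Write $F=F(\rho)$. At least one of its two terms is at least $F/2$.

**Case 1: $\ln(2+\rho\sqrt T/\epsilon)\ge F/2$.** Let $A=\rho\sqrt T/\epsilon$, so that $512\le F/4\le\ln A\le T$. Choose $u_+$ and $u_-$ at distance $\rho$ from $o$, with $o$ as their midpoint. For signs $\xi_t$, let
$$\ell_t=d(\cdot,u_{\xi_t})-\rho,$$
with any fixed choice of subgradients. Then $\ell_t(o)=0$ and $\ell_t(u_+)=-\xi_t\rho$.

The guarantee at $o$ says that $Y=\epsilon-\sum_t\ell_t(w_t)$ is nonnegative. The two possible losses have a nonnegative sum at every point, so $\mathbb EY\le\epsilon$ under fair signs.

Now draw independent signs with mean $\delta>0$, where $\delta^2T=\frac12\ln A\ge256$. Their KL divergence from fair signs is at most $\delta^2T$. The change-of-measure inequality gives
$$\mathbb E_\delta\ln(1+Y/\epsilon)\le\delta^2T+\ln2.$$
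By Markov's inequality, $Y\le4\epsilon e^{2\delta^2T}=4\rho\sqrt T$ with probability at least $1/2$. By Chebyshev's inequality, $\sum_t\xi_t<\delta T/2$ with probability at most $4/(\delta^2T)<1/2$. Some sign sequence therefore satisfies
$$R_T(u_+)=\epsilon-Y+\rho\sum_t\xi_t\ge\frac{\rho\delta T}2-4\rho\sqrt T\ge\frac{\rho\delta T}4\ge\frac{\rho\sqrt{TF}}{12}.$$

**Case 2: $\sqrt\kappa\rho\ge F/2$.** Place $N=\lceil e^{\sqrt\kappa\rho/2}\rceil$ equally spaced points on the circle of radius $\rho$ about $o$. The distance $\Delta$ between neighbours satisfies
$$\sinh(\sqrt\kappa\Delta/2)=\sinh(\sqrt\kappa\rho)\sin(\pi/N).$$
Since $\sin(\pi/N)\ge2/N$ and $N\le4\cosh(\sqrt\kappa\rho/2)$, we have $\Delta\ge\rho$. Draw $u$ uniformly from these points, and set $\delta=\sqrt{\sqrt\kappa\rho/(8T)}\le1$.

*The feedback.* Let $\nu$ be the unit vector at $w_t$ pointing away from $u$, chosen arbitrarily if $w_t=u$. Fix an orthonormal frame that depends only on $w_t$. In this frame, draw $g_t\in\{\pm\frac12\}^2$ with independent coordinates and mean $\delta\nu/2$.

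*The losses.* Write $g_t=a\nu+b\nu^\perp$, orienting the unit normal $\nu^\perp$ so that $b\ge0$. The complete geodesic through $w_t$ in direction $\nu$ contains $u$. Let $H$ be the closed half-plane bounded by this geodesic with outward normal $\nu^\perp$. Let $p$ be the point at distance $1+d(w_t,u)$ from $w_t$ in direction $-\operatorname{sign}(a)\nu$, where $\operatorname{sign}(0)=1$. Define
$$\ell_t(x)=|a|\big(d(x,p)-d(w_t,p)\big)+b\operatorname{dist}(x,H).$$
Distances to convex sets are convex, so $\ell_t$ is convex. Its Lipschitz constant is at most $|a|+b\le\sqrt2\|g_t\|=1$.

At $w_t$, the first summand has gradient $a\nu$, and the second has directional derivative $b\max\{\langle v,\nu^\perp\rangle,0\}$ in direction $v$. Hence $g_t$ is a subgradient. Moreover, $\ell_t(w_t)=0$ and $\ell_t(u)=-a\,d(w_t,u)$. Given $u$ and the past, $a$ has mean $\delta/2$, so
$$\mathbb ER_T(u)=\frac\delta2\sum_t\mathbb E\,d(w_t,u).$$

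*The information bound.* The observed loss values are all zero. Given $u$ and the past, the KL divergence of $g_t$ from the uniform law on $\{\pm\frac12\}^2$ is at most $\delta^2\|\nu\|^2=\delta^2$. The feedback thus has mutual information at most $\delta^2T$ with $u$. By Fano's inequality,
$$\Pr\big[d(w_t,u)<\rho/2\big]\le\frac{\delta^2T+\ln2}{\ln N}\le\frac12.$$
Consequently $\mathbb ER_T(u)\ge\delta T\rho/8\ge\rho\sqrt{TF}/32$, and some realization has at least this much regret. $\blacksquare$

### C.2 Proof of Theorem 3

In this proof, "regret" refers to the sum in the statement. The definitions give $\theta_i\ge1$, $n_i\ge1$, $z_i\le z_{i+1}\le2z_i$ and $Z_i\le Z_{i+1}\le3Z_i$. It follows that
$$\theta_i/2\le\theta_{i+1}\le2\theta_i,\qquad \theta_i/n_i\le20\sqrt{Z_i/T}.\tag{13}$$

*One epoch.* Consider an epoch with index $i$ and step size $\lambda=r_i/\theta_i$, possibly interrupted by the horizon. It has at most $\lceil n_i\rceil\le2n_i$ rounds, and all its played points lie within distance $r_i$ of $o$. The error terms in (6) therefore total at most
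$$2n_i\cdot\frac{r_i}{2\theta_i}\big(z_i+\sqrt\kappa\rho\big)\le\frac{n_iz_i}{\theta_i}(r_i+\rho)=\frac{\theta_i(r_i+\rho)}{20}.$$
The progress terms telescope to $Q(o,x;u)/\lambda$, where $x$ is the final point. Let $r=d(o,x)$, so that $r\le r_i+\lambda\le2r_i$. The triangle inequality gives $Q(o,x;u)\le\rho r-r^2/2$, and an escape has $r\ge r_i$. The regret of the epoch is thus at most
$$\theta_i\Big(3\rho+\frac{r_i}{20}\Big)-\frac{\theta_ir_i}2\,\mathbf 1[\text{escape}].\tag{14}$$

*Pairing epochs.* Let $E_i$ and $N_i$ count the escapes and timeouts at index $i$. Moves between $i$ and $i+1$ alternate in direction, beginning with an upward move, so $E_i\le N_{i+1}+1$. For the same reason, each non-escape epoch at index $i+1$, including an interrupted one, can be matched to a distinct earlier escape at index $i$.

By (13) and (14), such an epoch costs at most $\theta_i(6\rho+r_i/5)$. Charge this nonnegative amount to every escape at index $i$. The total regret is then at most
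$$(N_0+1)\,\theta_0\Big(3\rho+\frac{r_0}{20}\Big)+\sum_{i\ge0}E_i\theta_i\Big(9\rho-\frac{r_i}4\Big).\tag{15}$$

*Counting.* Since $\sum_iN_in_i\le T$, (13) implies that for every $m\ge0$,
$$\sum_{i\le m}N_i\theta_i\le20\sqrt{TZ_m}.\tag{16}$$
We have $1\le Z_0=z_0\le2$, so $(N_0+1)\theta_0\le20\sqrt{2T}+2\sqrt{21T}\le40\sqrt T$. The first term of (15) is therefore at most $120\rho\sqrt T+\epsilon$.

Let $m$ be the least index with $r_m\ge36\rho$. The terms with $i\ge m$ in the last sum of (15) are nonpositive. For the others, we use (13), (16) and $\sum_{i\le m}z_i/\sqrt{Z_i}\le2\sqrt{Z_m}$ to get
$$\sum_{i<m}E_i\theta_i\le2\sum_{i\le m}N_i\theta_i+\sum_{i\le m}z_i\Big(5+\sqrt{T/Z_i}\Big)\le42\sqrt{TZ_m}+5Z_m.$$
The regret is thus at most $\epsilon+498\rho\sqrt{TZ_m}+45\rho Z_m$.

In particular, the regret against $o$ is at most $\epsilon$. On a Hadamard manifold $\log_w$ is $1$-Lipschitz, so the regret against $u$ is also at most $\epsilon+\rho T$. (For the variant with a step rule, this follows instead from the Lipschitz property of the losses.) Using this bound when $Z_m>T$, we obtain $\epsilon+543\rho\sqrt{TZ_m}$ in all cases.

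Finally, if $m=0$ then $Z_m\le2$. Otherwise $r_m<72\rho$ and $2^m=r_m/r_0\le72\rho(2\sqrt T/\epsilon+\sqrt\kappa)$, while $Z_m\le m+1+2\sqrt\kappa r_m$. In both cases $Z_m=O(F(\rho))$. $\blacksquare$

### C.3 Proof of Corollary 1

Let $N=\lceil\log_2T\rceil$. For $0\le i\le N$, let $X_i$ be the closed ball about $o$ of radius $D_i=2^i/\sqrt\kappa$, and put $G_i=\sqrt{1+2\sqrt\kappa D_i}$. Each $X_i$ is a Hadamard space, and projection onto it is $1$-Lipschitz. By (6), a projected subgradient step on $\ell_t/G_i$ is a step rule on $X_i$ with $\gamma_t=1$. Let $x_t^i$ be the iterates of Algorithm 1 with this rule.

We combine these learners in a chain, in the manner of Kapralov and Panigrahy (2011). Set $y_t^0=x_t^0$ and $y_t^i=[y_t^{i-1},x_t^i]_{\beta_t^i}$, and play $y_t^N$. Let $\Delta_t^i=\ell_t(x_t^i)-\ell_t(y_t^{i-1})$. Convexity and the Lipschitz property give
$$\ell_t(y_t^i)\le\ell_t(y_t^{i-1})+\beta_t^i\Delta_t^i,\qquad|\Delta_t^i|\le2D_i.$$
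The weight $\beta_t^i$ is chosen by Algorithm 1 with proximal steps on $[0,1]$, origin $0$, and losses $\beta\mapsto\beta\Delta_t^i/(2D_i)$.

There are $2N+1$ instances in total. An instance whose losses were divided by $G$ receives the input $\epsilon/((2N+1)G)$. In the original units, the additive terms in Theorem 1 then sum to $\epsilon$.

Suppose that $M\le D_N$, and let $i$ be the least index with $D_i\ge M$. We apply Theorem 1 three times.

- For each $h>i$, compare $\beta^h$ with $0$. This costs only the additive terms.
- If $i\ge1$, compare $\beta^i$ with $1$. Since $D_i\le2M$, this costs $\widetilde O(M\sqrt T)$.
- Compare $x^i$ with $\vec u$. Since $M+P_T\le2MT$, this costs $\widetilde O\big(G_i\sqrt{M(M+P_T)T}\big)$, where $G_i^2\le3+4\sqrt\kappa M$.

Adding these costs gives the claim.

If $M>D_N$, then $\sqrt\kappa M\ge T$. The case just proved gives $R_T(o)\le\epsilon$, and so
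$$R_T(\vec u)\le\epsilon+MT\le\epsilon+M\sqrt{\sqrt\kappa M\,T}.\qquad\blacksquare$$
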